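\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\DeclareMathOperator{\view}{view}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Top}{top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setenumerate{label=(\alph*),leftmargin=7ex,noitemsep}

\begin{document}

\begin{center}
{\Large\textbf{Distributed Maximal Matching with Identifiers:\\ When is Greedy Optimal?}\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract.}
Given a proper edge colouring with $k$ colours, the greedy algorithm computes a maximal matching in $k-1$ rounds. Hirvonen and Suomela proved that no deterministic algorithm is faster in anonymous networks, and they left open the case of unique identifiers. We show that in large $n$-node networks with identifiers from $\{1,\dotsc,n^4\}$, the deterministic complexity is still exactly $k-1$ whenever $3 \le k \le (1-\eps)\log n/\log\log n$, even in trees of maximum degree $\lceil k/2\rceil$.

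This range of $k$ is the best possible up to a constant factor. We give a deterministic algorithm in the LOCAL model that finds a maximal matching in $O(\log n/\log\log n+\log^{2+\eps}\Delta)$ rounds in any graph of maximum degree $\Delta$, with or without an edge colouring. Hence the complexity is $\Theta(\min\{k,\log n/\log\log n\})$ for all $k\ge 3$ with $\log k\le(\log n)^{1/2-\eps}$. We are not aware of an earlier deterministic $o(\log n)$-round algorithm for general graphs of maximum degree $\log n$. Both bounds have randomised counterparts, with $\log n$ in place of $n$.
\end{quote}

\section{Introduction}

The deterministic distributed complexity of maximal matching depends on the number of nodes $n$ and on the maximum degree $\Delta$. The problem can be solved in $O(\Delta+\log^* n)$ rounds \cite{PR} and in $O(\log n\cdot\log^2\log n)$ rounds \cite{BLS}, and it requires $\Omega(\min\{\Delta,\log n/\log\log n\})$ rounds \cite{BBHORS}. The first lower bound that is linear in $\Delta$ is due to Hirvonen and Suomela \cite{HS}. It concerns a weak model, but it is exact: in anonymous $k$-edge-coloured graphs, a deterministic algorithm needs all $k-1$ rounds of the greedy algorithm.

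In this work we determine when their theorem remains true in networks with unique identifiers. Up to $k=(1-\eps)\log n/\log\log n$, identifiers do not save a single round. Once $k$ is larger by a constant factor, they let us beat the greedy algorithm, and the complexity then stays at $\Theta(\log n/\log\log n)$ as long as $\log k\le(\log n)^{1/2-\eps}$.

\subsection{Related Work}

G\"o\"os et al.\ \cite{GHS} extended the method of \cite{HS} to maximal \emph{fractional} matchings in networks with identifiers, for running times that are independent of $n$. The lower bound of Balliu et al.\ \cite{BBHORS} quoted above uses round elimination \cite{Brandt}; for randomised algorithms it is $\Omega(\min\{\Delta,\log\log n/\log\log\log n\})$. Brandt and Olivetti \cite{BO} found the exact complexity in $2$-coloured graphs: it is $2\Delta-1$ if only one side has to produce output. Their exact bound holds in the port-numbering model, and with identifiers for $\Delta$ up to a constant times $\log\log n/\log\log\log n$.

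Neither \cite{BBHORS} nor \cite{BO} gives the algorithm an edge colouring. This matters: both use $\Delta$-regular graphs, in which a $\Delta$-edge-colouring makes the problem trivial and a $(\Delta+1)$-edge-colouring lets the greedy algorithm beat the bound $2\Delta-1$. Balliu, Boudier, Brandt, and Olivetti \cite{BBBO} proved lower bounds for subgraphs of a known network. As the network can be edge-coloured in advance, their work implies a bound of $\Omega(\min\{k,\log n/\log\log n\})$ for our problem. What is new in our lower bound is that it is exact, that it holds up to the sharp threshold for trees, and that it covers the $(k-1)$-regular graphs of \cite{HS}.

On the side of upper bounds, Fischer \cite{Fischer} achieved $O(\log^2\Delta\cdot\log n)$ rounds, and the recent algorithm of Brandt, Latypov, and Schneider \cite{BLS} takes $O(\log n\cdot\log^2\log n)$ rounds for every $\Delta$. A running time of $O(\log n/\log\log n)$ is known for graphs of small arboricity \cite{BE,BEPS}. For general graphs with $\Delta\ge\log n$, all deterministic algorithms that we know of have running time bounds of order at least $\log n$.

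\subsection{Greedy Maximal Matching with Identifiers}

The greedy algorithm goes through the colours $1,2,\dotsc,k$, and it selects every edge of the current colour whose endpoints are both unmatched. Colour $1$ is handled without communication, so $k-1$ rounds suffice.

We use the LOCAL model, in which message size and local computation are unbounded. The nodes have distinct identifiers from $\{1,\dotsc,n^4\}$; any larger constant exponent would do. Initially, a node knows its own identifier, the colours of its edges, and the parameters $n$, $k$, and $\Delta$. Logarithms are binary, and $0<\eps<1/2$ is an arbitrary constant. Our first result is the following lower bound.

\begin{theorem}\label{thm:lb}
Let $k\ge3$ and $\Delta\ge2$, and let $n$ be sufficiently large in terms of $\eps$. Consider maximal matching in $k$-edge-coloured trees with $n$ nodes and maximum degree at most $\Delta$, where each node also knows its side of the bipartition.
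\begin{enumerate}
\item A deterministic algorithm needs at least $\min\{k-1,\ 2\Delta-1,\ (1-\eps)\log n/\log\log n\}$ rounds.
\item A randomised algorithm with success probability at least $1/n$ needs at least $\min\{k-1,\ 2\Delta-1,\ (1-\eps)\log\log n/\log\log\log n\}$ rounds, even with shared randomness.
\end{enumerate}
\end{theorem}

Each term in part (a) is matched by an algorithm. The greedy algorithm takes $k-1$ rounds, the proposal algorithm for $2$-coloured graphs \cite{HKP} takes $2\Delta$ rounds, and trees can be handled in $(1+o(1))\log n/\log\log n$ rounds (Remark~\ref{rem:trees}). Our second result shows that the last term has the right order in \emph{all} graphs, unless the degrees are very large.

\begin{theorem}\label{thm:ub}
In any graph with $n$ nodes and maximum degree at most $\Delta$, a maximal matching can be found
\begin{enumerate}
\item deterministically in $O(\log n/\log\log n+\log^{2+\eps}\Delta)$ rounds,
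\item with high probability in $O(\log\log n/\log\log\log n+\log^{2+\eps}\Delta)$ rounds.
\end{enumerate}
No edge colouring is needed.
\end{theorem}

Sections \ref{sec:lb} and \ref{sec:ub} contain the proofs. Setting $\Delta=k$ in both theorems, we obtain tight bounds for edge-coloured graphs.

\begin{corollary}\label{cor:tight}
Let $n$ be sufficiently large, let $k\ge3$, and assume that $\log k\le(\log n)^{1/2-\eps}$. The deterministic complexity of maximal matching in $k$-edge-coloured graphs with $n$ nodes is
\[
\Theta\bigl(\min\{k,\ \log n/\log\log n\}\bigr),
\]
and it is exactly $k-1$ if $k\le(1-\eps)\log n/\log\log n$. The same holds for the randomised complexity if we replace $n$ by $\log n$ in these three expressions.
\end{corollary}

\subsection{Special Cases}

The hard instances of \cite{HS} are $(k-1)$-regular. We can insist on regular graphs as well, of any degree for which the problem is non-trivial.

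\begin{theorem}\label{thm:reg}
Fix $2\le d<k$, and let $n$ be even and sufficiently large. Any algorithm that finds a maximal matching with probability at least $1/n$ in all $d$-regular bipartite $k$-edge-coloured graphs with $n$ nodes needs at least $\min\{k-1,2d-1\}$ rounds, even with identifiers and shared randomness.
\end{theorem}

In anonymous networks, the greedy algorithm stays optimal for larger values of $k$. To see this, it is enough to count the nodes in the argument of \cite{GHS,HS}; we do so in Section~\ref{sec:anon}.

\begin{theorem}\label{thm:anon}
Let $k\ge2$ and $n\ge k2^k$. Without identifiers and without a given bipartition, a deterministic algorithm for $k$-edge-coloured graphs with $n$ nodes needs $k-1$ rounds to find a maximal matching.
\end{theorem}

Thus for $k=\lfloor\frac12\log n\rfloor$, the deterministic complexity is $\Theta(\log n)$ without identifiers and $\Theta(\log n/\log\log n)$ with them. In particular, identifiers are essential in Theorem~\ref{thm:ub}(a).

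\subsection{Future Work}

We do not know whether $O(\log n/\log\log n)$ rounds suffice for every $\Delta$; for very large degrees, the algorithm of \cite{BLS} is faster than ours. Our algorithm also relies on large messages and exhaustive search, and it would be interesting to avoid both.

\section{Preliminaries}

\subsection{Coloured Graphs}

We write $[k]=\{1,\dotsc,k\}$. In a \emph{coloured graph}, each node $v$ has a set $C(v)\subseteq[k]$ of incident colours, and for each $c\in C(v)$ a neighbour $vc$ such that $c\in C(vc)$ and $(vc)c=v$. The input of an algorithm is always finite and simple, but not necessarily connected. In the proofs we also allow infinite graphs, parallel edges, and \emph{loops} $vc=v$.

The \emph{lift} of a coloured graph with node set $V$ has the node set $V\times\mathbb{Z}_k\times\{0,1\}$, and an edge of colour $c$ between $(v,j,0)$ and $(vc,j+c,1)$ for all $v$, $j$, and $c\in C(v)$. It is a simple bipartite coloured graph in which $(v,j,i)$ has the colour set $C(v)$.

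\subsection{Views}

The \emph{label} $\ell(v)$ is the local input of $v$. It consists of $C(v)$, together with the identifier and the side of $v$ if these are given. We call the two sides \emph{white} and \emph{black}. The \emph{$t$-view} of $v$ is defined by letting $\view_{-1}$ be a constant and
\[
\view_t(G,v)=\bigl(\ell(v),\ (\view_{t-1}(G,vc))_{c\in C(v)}\bigr)\qquad\text{for } t\ge0.
\]
The $t$-view determines all views of smaller radius. Once the global parameters are fixed, the state of a node after $t$ rounds of a deterministic algorithm is a function of its $t$-view.

\begin{lemma}\label{lem:rewire}
Let $G$ and $G'$ be coloured graphs with the same nodes and labels, and let $t\ge0$. Assume that for all $v$ and $c\in C(v)$, the $c$-neighbour of $v$ in $G$ and the $c$-neighbour of $v$ in $G'$ have the same $(t-1)$-view in $G$. Then $\view_t(G,v)=\view_t(G',v)$ for all $v$.
\end{lemma}
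\begin{proof}
Suppose that the $s$-views agree for some $s<t$; this is trivial for $s=-1$. The new $c$-neighbour of $v$ has the same $s$-view in $G'$ as in $G$, and by assumption this is the $s$-view of the old $c$-neighbour in $G$. Hence the $(s+1)$-views agree.
\end{proof}

\subsection{Rules}

For the lower bound, we only need to look at the outputs of white nodes. A \emph{rule of radius $T$} maps the $T$-view of a white node $v$ to an element of $C(v)\cup\{\bot\}$; a colour means that $v$ chooses the edge of that colour. A rule \emph{fails} at a black node $v$ if
\begin{enumerate}[label=(F\arabic*)]
\item at least two neighbours choose their edge to $v$, or
\item no neighbour chooses its edge to $v$, and some neighbour outputs $\bot$.
\end{enumerate}
Whether this happens depends only on the $(T+1)$-view of $v$.

A deterministic $T$-round algorithm defines a rule; we use $\bot$ for views on which it has no valid output. If this rule fails at some node of an input, then the algorithm does not output a maximal matching.

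\section{Lower Bound}\label{sec:lb}

Let $H$ be a bipartite graph whose edges are coloured with $[k]$, not necessarily properly. We regard the nodes of $H$ as identifiers. Given $d$ and $T$, a \emph{test tree} is a properly coloured rooted subtree of $H$ in which the root is black, all leaves are at depth $T+2$, and all other nodes have degree $d$. Its nodes inherit their identifiers and sides from $H$. We will derive Theorems \ref{thm:lb} and \ref{thm:reg} from the following statement.

\begin{theorem}\label{thm:core}
Let $2\le d<k$ and $1\le T\le\min\{k-2,2d-2\}$, and let $\lambda=\lceil60k^2\ln k\rceil$. There is a simple graph $H$ as above with at most $\lambda^{2T+5}$ nodes such that every rule of radius $T$ fails at the root of some test tree.
\end{theorem}

\subsection{Overview of the Proof}

Fix $k$, $d$, $T$, and $\lambda$ as in Theorem~\ref{thm:core}. We relax the problem so that a node may take responsibility for a limited number of its edges. Each round that we remove from the algorithm raises this budget by one, on one side of the bipartition only (Section~\ref{ssec:step}). When no rounds are left, the two budgets have to add up to at least $k-1$ (Section~\ref{ssec:base}).

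The relaxed problems and the inductive step are a reformulation of those of Brandt and Olivetti \cite{BO}. The use of a graph of identifiers follows Brandt et al.\ \cite{BCGGRV}; see also \cite{BBBO}. The new part is the base case, which accounts for the edge colours without any loss.

\subsection{Identifier Graphs}

\begin{lemma}\label{lem:H}
There are an integer $q\ge1$ and a bipartite graph $H$ with at most $\lambda^{2T+5}$ nodes, with edges coloured by $[k]$, such that
\begin{enumerate}[label=(H\arabic*)]
\item $H$ is simple and has no cycle of length at most $2T+4$,
\item every node is incident to edges of all $k$ colours,
\item each side has more than $3kq$ nodes, and between any $q$ white nodes and any $q$ black nodes there are edges of all $k$ colours.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g=2T+4$, $q=8\lambda^g$, and $m=6kq$. Take $m$ nodes on each side; note that $2m\le\lambda^{g+1}$. For each white node, black node, and colour, insert an edge independently with probability $\pi=\lambda/(km)$. We count parallel edges as cycles of length $2$.

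The expected number of cycles of length at most $g$ is at most $\sum_{i\le g}\lambda^i\le q/4$. Hence there are fewer than $q$ of them with probability at least $3/4$. Since $\pi q\ge10\ln k$ and $6ek\le k^4$, the probability that a colour is missing between some $q$ white nodes and some $q$ black nodes is at most
\[
k\binom mq^2e^{-\pi q^2}\le k\bigl((6ek)^2k^{-10}\bigr)^q\le1/3.
\]
Fix an outcome with fewer than $q$ short cycles and no missing colours, and delete one node from each short cycle.

Next, as long as some node has no edge of some colour $c$, delete the node and charge it to its side and to $c$. Suppose that some side and colour $c$ receive $q$ charges, and consider the first moment when this happens. The opposite side has lost at most $q+kq$ nodes, so at least $q$ nodes remain there. None of them has an edge of colour $c$ to the $q$ charged nodes, a contradiction. Therefore each side retains at least $m-q-kq>3kq$ nodes.
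\end{proof}

\subsection{Instances}

Fix $H$ and $q$ as in Lemma~\ref{lem:H}. An \emph{instance} is a $d$-regular coloured graph, possibly infinite, with a map $\id$ to the nodes of $H$ that takes edges to edges of the same colour. A node $v$ has the identifier $\id(v)$ and the side of $\id(v)$. Identifiers may be repeated. We will use two facts.
\begin{enumerate}[label=(I\arabic*)]
\item Let $y$ be a node of $H$, and let $D$ be a set of $d$ colours. For each $c\in D$, let $x_c$ be joined to $y$ by an edge of colour $c$, and let $D_c\ni c$ be a set of $d$ colours. Then some instance has a node $v$ with $\id(v)=y$, $C(v)=D$, $\id(vc)=x_c$, and $C(vc)=D_c$ for all $c\in D$.
\item The $(T+1)$-view of a black node $v$ in an instance is the $(T+1)$-view of the root of a test tree.
\end{enumerate}
For (I1), grow an infinite tree level by level, using (H2). For (I2), consider the walks of length at most $T+2$ from $v$ in which consecutive colours differ. Their images are distinct non-backtracking walks in $H$. By (H1) these have distinct endpoints, and so they form a test tree.

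\begin{lemma}\label{lem:glue}
Let $t\ge1$, and let $U$ be a $(t-1)$-view of a node with colour set $C$. For each $c\in C$, let $v_c$ be a node with view $U$ in an instance $G_c$. Then some instance $G$ has a node $v$ with view $U$ such that $\view_t(G,vc)=\view_t(G_c,v_cc)$ for all $c\in C$.
\end{lemma}
\begin{proof}
Take the disjoint union of the instances $G_c$. Fix $c_0\in C$, and let $v=v_{c_0}$. For each $c\ne c_0$, replace the edges $\{v,vc\}$ and $\{v_c,v_cc\}$ by edges $\{v,v_cc\}$ and $\{v_c,vc\}$ of colour $c$. The result $G$ is an instance, as $\id(v)=\id(v_c)$.

Each neighbour is replaced by one with the same $(t-2)$-view, so all $(t-1)$-views are preserved by Lemma~\ref{lem:rewire}. For the nodes on the side opposite to $v$, each neighbour is replaced by one with the same $(t-1)$-view. Hence their $t$-views are preserved.
\end{proof}

\subsection{Schemes}

A \emph{state} of a node $v$ is a triple $(R,o,s)$ with $R\subseteq C(v)$, $o\in R\cup\{\bot\}$, and $s\in C(v)\cup\{\bot\}$. We say that the state \emph{claims} the colours in $R$, \emph{offers} $o$, and \emph{requests} $s$. It is \emph{$a$-legal} if $s\ne\bot$ or $|R|\le a$. Two states at the ends of an edge of colour $c$ are \emph{compatible} if
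\begin{enumerate}[label=(C\arabic*)]
\item at least one of them claims $c$,
\item whenever one of them requests $c$, the other one offers $c$.
\end{enumerate}

In a \emph{$(t,a,b)$-scheme}, one side is \emph{active} and the other side is \emph{passive}. The scheme is a function $f$ that assigns an $a$-legal state to each $t$-view of an active node. We require that in every instance, every passive node has some $b$-legal state that is compatible with the states that $f$ assigns to its neighbours.

\begin{lemma}\label{lem:start}
If a rule of radius $T$ does not fail at the root of any test tree, then there is a $(T,0,0)$-scheme.
\end{lemma}
\begin{proof}
By (I2), the rule does not fail in any instance, so the chosen edges always form a maximal matching. Give a node $v$ the state $(C(v),c,c)$ if it is matched along colour $c$, and the state $(\emptyset,\bot,\bot)$ if it is unmatched. These states are $0$-legal and compatible, and the state of a white node is determined by its $T$-view.
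\end{proof}

\subsection{Base Case}\label{ssec:base}

\begin{lemma}\label{lem:base}
If there is a $(0,a,b)$-scheme with $a<d$ and $b<d$, then $a+b\ge k-1$.
\end{lemma}
\begin{proof}
The scheme assigns a state $f(x,D)$ to each active identifier $x$ and each set $D$ of $d$ colours. For each colour $c$, define three sets of active identifiers:
\begin{align*}
X_c&=\{x: f(x,D)\text{ does not claim }c\text{ for some }D\ni c\},\\
Y_c&=\{x: f(x,D)\text{ does not offer }c\text{ for some }D\ni c\},\\
S_c&=\{x: f(x,D)\text{ requests }c\text{ for some }D\ni c\}.
\end{align*}
Call a set \emph{large} if it has at least $q$ elements. Let $X$, $Y$, and $S$ consist of the colours $c$ for which $X_c$, $Y_c$, and $S_c$, respectively, is large. An offered colour is claimed, so $X\subseteq Y$. No state offers two colours and $d\ge2$, so $Y_c\cup Y_{c'}$ is the whole active side whenever $c\ne c'$. Hence $|Y|\ge k-1\ge d$.

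By (H3), for each large set and each colour $c$, fewer than $q$ passive identifiers have no edge of colour $c$ to that set. We can therefore fix a passive identifier $y$ that has, for every $c$, an edge of colour $c$ to each large set among $X_c$, $Y_c$, and $S_c$. We apply (I1) to $y$ twice.

First, we have $|S|\le1$. Otherwise we can build an instance in which two neighbours of a passive node request their edges to it, and no state is compatible with both.

Second, we have $|X|\le b$. Otherwise, choose a set $D\subseteq Y$ of $d$ colours that contains $b+1$ colours of $X$. Build an instance with a passive node $v$ such that $C(v)=D$, no neighbour offers its edge to $v$, and $b+1$ neighbours do not claim their edge to $v$. A compatible state of $v$ requests nothing and claims at least $b+1$ colours, so it is not $b$-legal.

Now suppose that $a+b\le k-2$. Then at least $a+1$ colours lie outside $X\cup S$. As $a+1\le d\le k-1$, there is a set $D\subseteq[k]\setminus S$ of $d$ colours that contains $a+1$ of them. By (H3), some active identifier $x$ avoids all those sets $X_c$ and $S_c$ that are not large. The state $f(x,D)$ requests nothing and claims every colour of $D\setminus X$. Hence it is not $a$-legal, a contradiction.
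\end{proof}

\subsection{Inductive Step}\label{ssec:step}

\begin{lemma}\label{lem:step}
If there is a $(t,a,b)$-scheme with $t\ge1$, then there is a $(t-1,b+1,a)$-scheme.
\end{lemma}
\begin{proof}
Let $f$ be the given scheme; we will exchange the roles of the two sides. Let $U$ be the $(t-1)$-view of a passive node in some instance, and let $C$ be its colour set. For $c\in C$, let $\Sigma_c$ be the set of states that $f$ assigns to $vc$, where $v$ ranges over all nodes with view $U$ in all instances. By Lemma~\ref{lem:glue}, however we pick one state from each $\Sigma_c$, some $b$-legal state is compatible with all of them. Define
\begin{align*}
X&=\{c\in C:\text{some state in }\Sigma_c\text{ does not claim }c\},\\
S&=\{c\in C:\text{some state in }\Sigma_c\text{ requests }c\},\\
O&=\{c\in C:\text{every state in }\Sigma_c\text{ offers }c\}.
\end{align*}
We have $|S|\le1$, as no state is compatible with two requests. If $O=\emptyset$, then $|X|\le b$. Indeed, we can pick from each $\Sigma_c$ a state that does not offer $c$, and for $c\in X$ one that does not even claim $c$; a compatible state then requests nothing and claims all of $X$.

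Assign to $U$ the state that claims $X\cup S$, offers the element of $S$ if there is one, and requests an element of $O$ if there is one. This state is $(b+1)$-legal, and it is compatible along each $c\in C$ with every state in $\Sigma_c$. In particular, in any instance, the $a$-legal state that $f$ gives to a formerly active node is compatible with the new states of its neighbours.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Suppose that some rule does not fail at the root of any test tree. Lemma~\ref{lem:start} and $T$ applications of Lemma~\ref{lem:step} give a $(0,\lceil T/2\rceil,\lfloor T/2\rfloor)$-scheme. As $T\le2d-2$, Lemma~\ref{lem:base} applies and gives $T\ge k-1$, a contradiction.
\end{proof}

\subsection{From Test Trees to Inputs}

The passage to randomised algorithms below is a counting argument in the spirit of \cite{CKP}.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
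Let $x=n$ in part (a) and $x=\log n$ in part (b). Suppose that the running time $T$ is smaller than claimed. We may assume that $T\ge1$. Apply Theorem~\ref{thm:core} with $T+2\le k$ colours and with degree $d=\lceil T/2\rceil+1\le\Delta$; note that $2\le d<T+2$. Since $T\le(1-\eps)\log x/\log\log x$, a test tree has at most $d^{T+3}\le x^{1-\eps+o(1)}$ nodes, and $H$ has at most $x^{4-4\eps+o(1)}$ nodes.

(a) Identify the nodes of $H$ with elements of $[n^4]$. The rule of the algorithm fails at the root of some test tree. Attach a properly coloured path with unused identifiers to one of its leaves, so that there are exactly $n$ nodes. This does not change the $(T+1)$-view of the root, and hence the algorithm fails.

(b) The number $B$ of test trees is at most $|V(H)|^{d^{T+3}}=n^{o(1)}$. Take $m=\lceil n^{2/3}\rceil$ copies of $H$ on disjoint sets of identifiers, and choose a test tree in each copy independently and uniformly at random. Connect consecutive trees by a new node that is adjacent to one leaf of each, using no leaf twice. All leaves are on the same side, and three colours suffice to keep the colouring proper. Pad the result to $n$ nodes by attaching a path to an unused leaf.

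Fix the shared random bits and the private random bits of every identifier. The algorithm now defines a rule, and each copy of $H$ has a test tree at whose root this rule fails. Hence the success probability on our random input is at most $(1-1/B)^m<1/n$. Averaging over the random bits, we find a fixed input on which the success probability is less than $1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Apply Theorem~\ref{thm:core} with $T=\min\{k-2,2d-2\}$. Given a test tree, delete its leaves, turn their edges into loops, and take the lift. This is a simple $d$-regular bipartite graph whose size does not depend on $n$. In it, the edges that do not come from loops form disjoint copies of the truncated tree. Give one copy the original identifiers and sides, and give all other nodes unused identifiers. The $(T+1)$-view of the root is unchanged. Now argue as in part (b) above, using a disjoint union of $m$ such graphs and any $d$-regular bipartite $d$-edge-coloured graph on the remaining nodes.
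\end{proof}

\section{Upper Bound}\label{sec:ub}

In this section there is no edge colouring. We prove the following trade-off, and derive Theorem~\ref{thm:ub} from it in Section~\ref{ssec:params}.

\begin{theorem}\label{thm:tradeoff}
Let $n,N,\Delta,K\ge2$ be integers known to all nodes. In graphs with at most $n$ nodes, maximum degree at most $\Delta$, and distinct identifiers from $[N]$, a maximal matching can be found deterministically in
\[
O\bigl(\log n/\log K+K^2\log\Delta\cdot(\log\Delta+\log\log N)\bigr)
\]
rounds.
\end{theorem}

\subsection{Overview of the Proof}

We first give each edge one of $O(\log\Delta)$ \emph{priorities}, in such a way that in every induced subgraph the edges of the highest priority form a sparse graph. Then we run the greedy algorithm with priorities in place of colours. Random priorities tend to have such a property; similar facts are used in the analysis of the random greedy algorithm \cite{BFS}. The difficulty is to find them deterministically in $o(\log n)$ rounds.

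We build on the \emph{universal tables} of Brandt, Latypov, and Schneider \cite{BLS}. Each identifier has a fixed table of random candidates, and in any graph all bad choices can be ruled out by discarding a maximal family of disjoint bad choices. Lemma~\ref{lem:tables} adapts this idea of theirs. In \cite{BLS}, each node inspects a ball of radius $O(\log n)$, and each node then picks a candidate that survives in \emph{every} ball that contains it. This takes tables of polynomial size and leads to sparse graphs of degree $\Theta(\log n)$, which is too much for us.

We use much smaller tables, and a node only picks a candidate that survives in \emph{most} balls. Two new steps make this work. A minimax argument spreads the discarded candidates evenly over the nodes (Section~\ref{ssec:spread}). A weighted vote then combines the balls (Section~\ref{ssec:vote}). The weights decay exponentially with distance, much as in the decompositions of \cite{LS,MPX}, but we never have to construct a decomposition.

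Throughout this section, a \emph{graph} is a simple graph whose nodes are elements of $[N]$ and whose maximum degree is at most $\Delta$. We write $E(S)$ for the set of edges with both ends in $S$. We use the parameters
\begin{gather*}
J=\lceil\log\Delta\rceil+2,\qquad z=(\Delta+1)\lceil\log N\rceil+4,\qquad Q=16\Delta^3z,\\
p=2\lceil\log(16J\Delta^2Q)\rceil,\qquad P=2K(2p+1).
\end{gather*}
Note that $p=\Theta(\log\Delta+\log\log N)$.

\subsection{Tables and Selections}

An \emph{entry} is a pair $(v,q)\in[N]\times[Q]$. A \emph{table} associates a function $h_{v,q}\colon[N]\to[J]$ with each entry. A \emph{selection} in a graph $G$ is a set $\sigma=\{(v,q_v):v\in S\}$, where $S$ is a non-empty set of nodes. It gives each edge $\{v,w\}\in E(S)$ the priority
\[
\max\{h_{v,q_v}(w),\,h_{w,q_w}(v)\}.
\]
Let $\Top(\sigma)$ be the set of edges of maximum priority in $E(S)$. We call $\sigma$ \emph{$a$-dense} if $|\Top(\sigma)|>a|S|$, and \emph{connected} if $S$ induces a connected subgraph. If $\sigma'$ is the restriction of $\sigma$ to $S'\subseteq S$, then
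\begin{equation}\label{eq:her}
\Top(\sigma)\cap E(S')\subseteq\Top(\sigma').
\end{equation}

\begin{lemma}\label{lem:tables}
There is a table such that for every graph $G$ there is a set $Z\subseteq V(G)\times[Q]$ of size at most $z|V(G)|$ that intersects all $p$-dense selections in $G$.
\end{lemma}
\begin{proof}
Choose all values independently at random, with $\Pr[h_{v,q}(w)\ge i]=2^{1-i}$ for $i\in[J]$. Fix a graph $G$ with $m$ nodes.

Consider a selection $\sigma$ on a set $S$. For $v\in S$, look at the values $h_{v,q_v}(w)$ for the neighbours $w\in S$ of $v$, and let $t_v$ be the number of times that their maximum is attained. We let $t_v=0$ if there are no such neighbours. The variables $t_v$ are independent, and $|\Top(\sigma)|\le\sum_{v\in S}t_v$.

Let $s\ge1$. For $i<J$, the probability that exactly $s$ of the values are at least $i$ and none of them exceeds $i$ is at most $2^{-s}$. The probability that $s$ of the values equal $J$ is at most $(\Delta2^{1-J})^s\le2^{-s}$. Hence $\Pr[t_v=s]\le J2^{-s}$ and $\E[2^{t_v/2}]\le4J$. By Markov's inequality,
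\[
\Pr[\sigma\text{ is $p$-dense}]\le\bigl(4J2^{-p/2}\bigr)^{|\sigma|}\le(4\Delta^2Q)^{-|\sigma|}.
\]

A \emph{packing} is a family $\mathcal F$ of pairwise disjoint connected $p$-dense selections, and its size is $\|\mathcal F\|=\sum_{\sigma\in\mathcal F}|\sigma|$. Disjoint selections have no common entry, so they are $p$-dense independently of each other. A connected set of $s$ nodes is the node set of a walk of length $2(s-1)$, so there are at most $m(\Delta^2Q)^s$ connected selections of size $s$. With $\sigma$ ranging over the connected selections, we obtain
\[
\E\Bigl[\sum_{\text{packings }\mathcal F}2^{\|\mathcal F\|}\Bigr]
\le\prod_\sigma\bigl(1+2^{|\sigma|}\Pr[\sigma\text{ is $p$-dense}]\bigr)
\le\exp\Bigl(m\sum_{s\ge1}2^{-s}\Bigr)=e^m.
\]
Thus $G$ has a packing of size more than $zm$ with probability at most $e^m2^{-zm}$.

There are at most $N^{(\Delta+1)m}$ graphs with $m$ nodes, and
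\[
\sum_{m\ge1}N^{(\Delta+1)m}e^m2^{-zm}\le\sum_{m\ge1}(e/16)^m<1.
\]
Hence there is a table for which every packing in every graph $G$ has size at most $z|V(G)|$. Let $Z$ be the union of a maximal packing in $G$. By \eqref{eq:her}, any $p$-dense selection has a connected component that is $p$-dense, and this component intersects $Z$.
\end{proof}

From now on we fix such a table. It depends only on $N$ and $\Delta$, so all nodes can find the same table without communication.

\subsection{Spreading the Discarded Entries}\label{ssec:spread}

Lemma~\ref{lem:tables} bounds the average number of discarded entries per node. We need a bound for each individual node. For a set $Z$ of entries, let $Z_v=\{q:(v,q)\in Z\}$.

\begin{lemma}\label{lem:spread}
For every connected graph $G$ there is a random set $Z\subseteq V(G)\times[Q]$ that always intersects all $2p$-dense selections in $G$, and that satisfies $\E|Z_v|\le Q/\Delta$ for every node $v$.
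\end{lemma}
\begin{proof}
Consider the finite zero-sum game in which one player picks a set $Z$ that intersects all $2p$-dense selections, the other player picks a node $v$, and the first player pays $|Z_v|$. By the minimax theorem, it is sufficient to find, for each probability distribution $\mu$ on the nodes, such a set $Z$ with $\sum_v\mu(v)|Z_v|\le16\Delta^2z=Q/\Delta$.

We first smooth $\mu$ by setting
\[
\nu(v)=\max_u\ \mu(u)(2\Delta)^{-\dist(u,v)}.
\]
Then $\nu$ is positive and $\nu\ge\mu$. The values of $\nu$ at adjacent nodes differ by a factor of at most $2\Delta$. At most $\Delta^t$ nodes are at distance $t$ from a given node, so $\sum_v\nu(v)\le2$.

For each integer $j$, let $V_j=\{v:(2\Delta)^j\le\nu(v)<(2\Delta)^{j+2}\}$. Every node lies in exactly two of these sets, and every edge lies inside at least one of them. Apply Lemma~\ref{lem:tables} to the subgraph induced by each non-empty $V_j$, and let $Z$ be the union of the resulting sets.

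If $\sigma$ is a $2p$-dense selection on $S$, then
\[
\sum_j|\Top(\sigma)\cap E(S\cap V_j)|\ge|\Top(\sigma)|>p\sum_j|S\cap V_j|.
\]
By \eqref{eq:her}, the restriction of $\sigma$ to some $S\cap V_j$ is $p$-dense, and hence $\sigma$ intersects $Z$. Finally,
\[
\sum_v\mu(v)|Z_v|\le\sum_j(2\Delta)^{j+2}z|V_j|\le4\Delta^2z\sum_j\sum_{v\in V_j}\nu(v)\le16\Delta^2z.\qedhere
\]
\end{proof}

The distribution of $Z$ is a solution of a finite linear program, and we fix a canonical solution for each $G$. The algorithm will use the probabilities, but it will not draw any samples.

\subsection{Choosing the Priorities}\label{ssec:vote}

\begin{lemma}\label{lem:prio}
In $O(1+\log n/\log K)$ rounds, we can deterministically assign priorities from $[J]$ to the edges of the input graph so that for every set $S$ of nodes, at most $P|S|$ edges attain the maximum priority in $E(S)$.
\end{lemma}
\begin{proof}
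Let $r=\lceil\log n/\log K\rceil$. For each node $u$, let $B(u)$ be the set of nodes within distance $r$ from $u$, and let $Z^u$ be the random set that Lemma~\ref{lem:spread} gives for the subgraph induced by $B(u)$. Each node $v$ defines a probability distribution $\phi_v$ on the nodes by
\[
\phi_v(u)=\frac{K^{-\dist(u,v)}}{W(v)}\ \text{ for }u\in B(v),\qquad W(v)=\sum_{u\in B(v)}K^{-\dist(u,v)},
\]
and $\phi_v(u)=0$ otherwise. It then chooses $q_v\in[Q]$ so as to minimise
\[
\eta(v)=\sum_u\phi_v(u)\Pr[(v,q_v)\in Z^u].
\]
The sum of this expression over all $Q$ choices is $\sum_u\phi_v(u)\,\E|Z^u_v|\le Q/\Delta$, so $\eta(v)\le1/\Delta$. We use the priorities of the selection $\{(v,q_v)\}$. They can be computed in $O(r)$ rounds.

We first show that the distributions of adjacent nodes $v$ and $w$ overlap:
\begin{equation}\label{eq:overlap}
\sum_u\min\{\phi_v(u),\phi_w(u)\}\ge\frac1{2K}.
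\end{equation}
By symmetry, assume that $W(v)\ge W(w)$. Then $\phi_w(u)\ge\phi_v(u)/K$ for all $u$ with $\dist(u,v)<r$. These nodes contribute at least $1$ to $W(v)$, as $v$ is one of them, while the nodes at distance $r$ contribute at most $nK^{-r}\le1$. Hence they carry at least half of the mass of $\phi_v$, and \eqref{eq:overlap} follows.

Now fix a set $S$, and let $F$ be the set of edges of maximum priority in $E(S)$. For a node $u$ and a threshold $0<\theta\le1$, let
\[
S_{u,\theta}=\{v\in S:\phi_v(u)\ge\theta\}\subseteq B(u).
\]
Fix an outcome of $Z^u$, and remove from $S_{u,\theta}$ all nodes $v$ with $(v,q_v)\in Z^u$. The selection on the remaining nodes, if there are any, avoids $Z^u$ and is therefore not $2p$-dense. Each removed node is incident to at most $\Delta$ edges. Using \eqref{eq:her} and taking expectations, we get
\[
|F\cap E(S_{u,\theta})|\le\sum_{v\in S_{u,\theta}}\bigl(2p+\Delta\Pr[(v,q_v)\in Z^u]\bigr).
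\]
Integrate over $\theta$ and sum over $u$. This gives
\[
\sum_{\{v,w\}\in F}\ \sum_u\min\{\phi_v(u),\phi_w(u)\}\le\sum_{v\in S}\bigl(2p+\Delta\eta(v)\bigr)\le(2p+1)|S|.
\]
By \eqref{eq:overlap}, we conclude that $|F|\le2K(2p+1)|S|=P|S|$.
\end{proof}

\subsection{Sparse Graphs}

A set $F$ of edges is \emph{$a$-sparse} if $|F\cap E(S)|\le a|S|$ for all $S$. The following lemma is a truncated version of the peeling procedure of Barenboim and Elkin \cite{BE}, followed by the algorithm of Panconesi and Rizzi \cite{PR}.

\begin{lemma}\label{lem:sparse}
Let $a$ and $\tau$ be positive integers, and let $F$ be an $a$-sparse set of edges, each of which is known to its endpoints. In $\tau+O(aK+\log^*N)$ rounds we can find a matching $M\subseteq F$ such that at most $K^{-\tau}|F|$ edges of $F$ have two unmatched endpoints.
\end{lemma}
\begin{proof}
Initially all edges of $F$ are \emph{pending}. In each of $\tau$ rounds, every node with at most $2aK$ pending edges takes all of them, and they cease to be pending. An edge that is taken by both endpoints goes to the one with the smaller identifier. If $m$ edges are pending before a round, then at most $m/(aK)$ nodes have more than $2aK$ of them, and these nodes span at most $m/K$ edges of $F$. Hence at most $K^{-\tau}|F|$ edges are pending in the end.

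Orient each of the other edges away from the node that took it. The orientation is acyclic, and all out-degrees are at most $2aK$. By numbering the outgoing edges of each node, we split these edges into $2aK$ rooted forests. We colour the nodes of all forests with three colours in parallel, in $O(\log^*N)$ rounds \cite{CV,GPS}. Then we consider each forest and each colour in turn: the unmatched nodes of that colour propose to their parents, and each unmatched parent accepts one proposal. After these $O(aK)$ steps, every edge that was taken has a matched endpoint.
\end{proof}

\begin{remark}\label{rem:trees}
A tree is $1$-sparse. With $K=\lceil\log n/(\log\log n)^2\rceil$ and $\tau=\lceil\log n/\log K\rceil$, Lemma~\ref{lem:sparse} finds a maximal matching in a tree in $(1+o(1))\log n/\log\log n$ rounds.
\end{remark}

\subsection{Greedy Matching by Priorities}

We cannot afford to complete the priority classes one at a time, as each class would take about $\log n/\log K$ rounds. Instead, we work on all classes at once.

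\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Compute the priorities of Lemma~\ref{lem:prio}. Let $\tau=PK$ and $\delta=K^{-\tau}$; as $\tau\ge p$, we have $\delta\le1/(4\Delta)$. We start with the empty matching and proceed in phases. At the beginning of a phase, an edge is \emph{live} if both endpoints are unmatched. A live edge is \emph{ready} if it is not adjacent to a live edge of higher priority. Let $F_i$ be the set of ready edges of priority $i$.

Each $F_i$ is $P$-sparse. To see this, fix a set $S$, and let $S'$ be the set of endpoints of the edges in $F_i\cap E(S)$. All edges of $E(S')$ are live, so none of them has a priority above $i$. Hence the edges of $F_i\cap E(S)$ attain the maximum priority in $E(S')$, and there are at most $P|S'|\le P|S|$ of them.

Adjacent ready edges have the same priority, so no node is incident to two different sets $F_i$. In the phase, we apply Lemma~\ref{lem:sparse} to all sets $F_i$ in parallel, and we add the resulting matchings to the current one. Since $\log^*N=O(p)$, a phase takes $O(\tau)$ rounds.

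Let $m_i$ and $m_i'$ be the numbers of live edges of priority $i$ before and after the phase. At most $\delta m_i$ of the ready ones stay live, and each of the others was adjacent to a live edge of higher priority. Therefore
\[
m_i'\le\delta m_i+2\Delta\sum_{j>i}m_j.
\]
Define the potential $\Phi=\sum_{i=1}^J\delta^{-2i}m_i$. As $\sum_{i<j}\delta^{-2i}\le2\delta^2\delta^{-2j}$, the potential after the phase is at most
\[
(\delta+4\Delta\delta^2)\Phi\le2\delta\Phi\le\delta^{1/2}\Phi.
\]
Initially $\Phi\le n^2\delta^{-2J}$. Hence $\Phi<1$ as soon as the number of phases exceeds $4J+4\log n/(\tau\log K)$. At that point no edge is live, and the matching is maximal. The total running time is $O(J\tau+\log n/\log K)$, where $J\tau=O(K^2p\log\Delta)$.
\end{proof}

\subsection{Choosing the Parameters}\label{ssec:params}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
(a) Apply Theorem~\ref{thm:tradeoff} with $K=\lceil(\log n)^{\eps/10}\rceil+1$ and $N$ polynomial in $n$. The running time is
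\[
O\bigl(\log n/\log\log n+(\log n)^{\eps/5}(\log^2\Delta+\log^2\log n)\bigr).
\]
If $\log\Delta\ge(\log n)^{1/5}$, then $(\log n)^{\eps/5}\log^2\Delta\le\log^{2+\eps}\Delta$. Otherwise this term is at most $(\log n)^{1/2}$.

(b) We use two known results. First, there is an $O(\log\Delta)$-round randomised algorithm that finds a matching such that, with high probability, each component formed by the live edges has at most $n'=\Delta^{O(1)}\log n$ nodes \cite{BEPS,Ghaffari}; see also \cite{GHMN}. Second, a graph of maximum degree $D$ with identifiers from $[N]$ can be properly coloured with $O(D^2\log N)$ colours in one round \cite{Linial}.

Run the first algorithm, and let $G'$ be the graph of live edges; we may assume that $n'\ge\log n$. Let $T$ be the running time in part (a) for graphs with at most $n'$ nodes and identifiers from $[(n')^4]$. By the second result, in $O(T)$ rounds we can find labels from $[(n')^4]$ that are distinct within distance $2T+4$ in $G'$. Run the deterministic algorithm in $G'$ with these labels as identifiers. Each node and its neighbours produce the same outputs as in the subgraph induced by the ball of radius $T+2$ around that node, which is a valid input. Hence we obtain a maximal matching of $G'$. Finally, $\log n'/\log\log n'=O(\log\Delta+\log\log n/\log\log\log n)$.
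\end{proof}

\section{Anonymous Networks}\label{sec:anon}

The following argument is the unfold-and-mix construction of \cite{GHS}, which goes back to \cite{HS}. We only keep track of the number of rounds and nodes.

\begin{proof}[Proof of Theorem~\ref{thm:anon}]
Now the label of $v$ is just $C(v)$. Suppose that the output $A(G,v)$ is a function of the $(k-2)$-view. Let $G$ be a coloured graph with at most $2^{k-1}$ nodes, possibly with loops. Its lift, padded with isolated nodes, is a valid input in which $(v,j,i)$ has the same views as $v$. Hence $A(G,v)=c$ implies $A(G,vc)=c$, and a node with a loop never outputs $\bot$.

For $0\le h\le k-2$, an \emph{$h$-pair} consists of two coloured trees with loops, $G$ and $G'$, a node $u$ of $G$, a node $u'$ of $G'$, and a colour $c$ such that
\begin{enumerate}
\item each tree has at most $2^h$ nodes, and each node has at least $k-1-h$ loops,
\item $u$ and $u'$ have the same $(h-1)$-view, and both have a loop of colour $c$,
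\item exactly one of $A(G,u)$ and $A(G',u')$ equals $c$.
\end{enumerate}
To obtain a $0$-pair, let $G$ be a single node with $k$ loops. Let $G'$ be a copy without the loop that $A$ chooses in $G$, and let $c$ be the output in $G'$.

Given an $h$-pair, form a graph $X$ from the disjoint union of $G$ and $G'$ by replacing the two loops of colour $c$ at $u$ and $u'$ with an edge $\{u,u'\}$. It has at most $2^{h+1}$ nodes, and all $h$-views are preserved by Lemma~\ref{lem:rewire}. In $X$, either both or neither of $u$ and $u'$ output $c$. By symmetry we may therefore assume that exactly one of $A(G,u)$ and $A(X,u)$ equals $c$. If $h=k-2$, this is a contradiction.

If $h<k-2$, every node of $G$ and $X$ has a loop and is matched. Let $u_0=u$ and $c_0=c$. Suppose that exactly one of $A(G,u_i)$ and $A(X,u_i)$ equals $c_i$, and let $c_{i+1}$ be the other output. If $c_{i+1}$ is not a loop at $u_i$ in $G$, continue with $u_{i+1}=u_ic_{i+1}$. This walk in the finite tree $G$ never backtracks, so it ends at a node $u_i$ with a loop of colour $c_{i+1}$. The loop is also present in $X$, because $c_1\ne c$ and the walk does not return to $u$. Hence $G$ and $X$, with the node $u_i$ and the colour $c_{i+1}$, form an $(h+1)$-pair. By induction we reach the case $h=k-2$.
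\end{proof}

\end{document}
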